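# Verifying Analytic Sets by Stochastic Constraints with One Uninterpreted Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for stochastic constraints choose finitely many real parameters to maximize the probability of a polynomial formula. We determine what happens when the solver also chooses a function, such as a control policy. In our model the noise is uniform on a cube, one unknown Borel function is applied to affine forms of the noise, and polynomial equalities and inequalities are evaluated exactly. For every $0<\epsilon<1$, a subset of $[0,1]^n$ is effectively analytic ($\Sigma^1_1$) if and only if some such constraint with rational coefficients has optimum $1$ on the set and at most $\epsilon$ off it. Real coefficients give exactly the analytic sets. Thus membership in an analytic set has a proof that can be checked by reading a fixed number of real values. It follows that approximating the optimum is $\Sigma^1_1$-complete, and that no algorithm produces estimates converging to it on all instances. The hardness persists, with a constant gap, for two agents with piecewise affine sensors. The proof combines a locally testable code of measurable functions, formal power series, and linearity testing.

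## 1 Introduction

Stochastic constraint solving asks for a design that satisfies a specification with the largest possible probability. Li, Wu, Xia, Yang and Zhan [23] treat polynomial specifications with continuous noise and finitely many design parameters. They certify lower bounds by interval arithmetic and analyze convergence under compactness and local smoothness assumptions. They propose extending sound certification to richer constraints and integrating it with classical Satisfiability Modulo Theories (SMT).

A basic extension of this kind is an *uninterpreted function symbol*. It is needed whenever the object being designed is a feedback law or a decision rule. For deterministic quantifier-free formulas it preserves decidability, because occurrences of the symbol can be replaced by variables subject to consistency conditions. For stochastic formulas, one might hope to search through increasingly rich templates for the function and obtain certified bounds that converge to the optimum.

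We show that this is impossible, and we identify the exact strength of the problem. For Borel functions and exact real arithmetic, the sets of parameters expressible with a gap between probability $1$ and probability $\epsilon$ are precisely the $\Sigma^1_1$ sets. For example, one fixed constraint verifies that a given computable subtree of $\mathbb N^{<\mathbb N}$ has an infinite branch. Its number of queries and its error probability do not depend on the tree.

The gap is the difficult part. Such a statement consists of infinitely many conditions, and a violation of any one of them must be detected with constant probability. We first construct an infinite-dimensional code of measurable functions, within which identities that hold on most of the space hold almost everywhere. We then represent power series by codewords, which lets us verify effectively closed conditions on real numbers. Finally, we run countably many linearity tests inside one closed condition to verify an infinite sequence of integers.

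*Related Work.* Stochastic SMT was introduced in [15] and extended to continuous domains in [16]; see [24] for a recent symbolic method. With Boolean variables and unknown functions of prescribed arguments, stochastic satisfiability is NEXPTIME-complete [22]. In continuous team problems, quantized policies are asymptotically optimal under suitable continuity assumptions [28]. High undecidability is known for first-order probability logics [1, 21], but those results use exact probability thresholds.

Constant-gap verification characterizes NP through probabilistically checkable proofs (PCPs) [2, 3], NEXP through multiple provers [5], and the recursively enumerable sets through entangled provers [17]. PCPs with real symbols are known for NP over the reals [4] and for the existential theory of the reals [30]. Those PCPs have finitely many positions. Allowing real positions as well leads to $\Sigma^1_1$, which strictly contains the arithmetical hierarchy.

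Our code adapts the square-complex codes of Dinur, Evra, Livne, Lubotzky and Mozes [12], found independently by Panteleev and Kalachev [27], to expanding torus actions in the tradition of Margulis [25]. Its local ingredients come from [13, 29], and the passage to tensor powers has a finite counterpart in [9]. We also use linearity testing [7, 10], proof composition [3], quotient witnesses for vanishing [8], and the two-prover simulation of [14]. Undecidability for power series equations appears in [11]. We prove the versions of these tools that we need.

*Paper Organization.* Section 2 defines the problem and states the main theorem. Section 3 constructs the code. Sections 4 and 5 treat closed sets and analytic sets. Section 6 derives the algorithmic consequences, and Section 7 concludes. Technical proofs are in the appendices.

## 2 Preliminaries

*Basic Notations.* Let $[k]=\{1,\dots,k\}$ and $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$. Tori and finite sets carry their uniform probability measures. The *weight* $\operatorname{wt}(F)$ of a measurable function is the measure of $\{F\ne0\}$.

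A set is *effectively closed* if its complement is the union of a recursively enumerable list of basic open sets. A subset of $[0,1]^n$ is *analytic* if it is the projection of a closed subset of $[0,1]^n\times\mathbb N^{\mathbb N}$. It is $\Sigma^1_1$ if that closed set can be chosen effectively closed. We use these standard facts [19, 26]:

- Every analytic subset of $[0,1]^n$ is a section of a $\Sigma^1_1$ subset of $[0,1]^{n+1}$. Some $\Sigma^1_1$ sets are not Borel.
- A subset of $\mathbb N$ is hyperarithmetical exactly when it and its complement are $\Sigma^1_1$. Arithmetical sets are hyperarithmetical, and $\Sigma^1_1$-complete sets are not.
- A Borel relation between Polish spaces has a universally measurable selector on its projection (the Jankov–von Neumann theorem).

*Problem Formulation.* A *constraint* is an expression

$$
\varphi(\boldsymbol x,\boldsymbol y;f):=\psi\bigl(\boldsymbol x,\boldsymbol y,f(h_1(\boldsymbol y)),\dots,f(h_r(\boldsymbol y))\bigr).\tag{1}
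$$

Here $\psi$ is a Boolean combination of polynomial equalities and inequalities, and the $h_i:\mathbb R^m\to\mathbb R^d$ are affine. Coefficients are rational unless stated otherwise. The following assumptions apply throughout.

**Assumption 1.** The random vector $\boldsymbol y$ is uniform on $[0,1]^m$.

**Assumption 2.** The symbol $f$ ranges over all Borel functions $\mathbb R^d\to\mathbb R$, and $\psi$ is evaluated exactly.

Define

$$
V_\varphi(\boldsymbol x,f):=\mathbb P_{\boldsymbol y}\bigl(\varphi(\boldsymbol x,\boldsymbol y;f)\bigr),\qquad
V_\varphi(\boldsymbol x):=\sup_fV_\varphi(\boldsymbol x,f).
$$

For $r=0$ this is the satisfaction probability of [23]. We write $V_\varphi$ when there are no parameters.

**Definition 1 (Verification).** A constraint $\varphi$ *verifies* $A\subseteq\mathbb R^n$ *with error* $\epsilon$ if every $\boldsymbol x\in A$ admits an $f$ with $V_\varphi(\boldsymbol x,f)=1$, and every $\boldsymbol x\notin A$ has $V_\varphi(\boldsymbol x)\le\epsilon$.

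**Theorem 1 (PCP Theorem for Analytic Sets).** *Let $A\subseteq[0,1]^n$ and $0<\epsilon<1$. Under Assumptions 1 and 2, some constraint verifies $A$ with error $\epsilon$ if and only if $A$ is $\Sigma^1_1$. If $\psi$ may have real coefficients, the same holds with "analytic" in place of "$\Sigma^1_1$".*

*Remark 1.* We describe constraints as randomized tests of several functions. Finitely many functions can be merged into one by constant tags and zero padding of their arguments. Finite random choices, and reduction of affine forms modulo $1$, require only finite case distinctions in $\psi$. Finally, the conjunction of $N$ copies of a test, with independent noise and the same $f$, turns error $\epsilon$ into $\epsilon^N$. It therefore suffices to obtain some error below $1$.

*Remark 2.* Equalities matter here, unlike in [23, Remark 1]. A suitable $f$ can make a polynomial equation hold with probability one, and our tests depend on this.

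## 3 Enforcing Exact Identities via Measurable Codes

Our first task is to turn identities that hold with high probability into identities that hold almost everywhere. We do this by requiring all functions involved to belong to a code.

*The Local Code.* Fix

$$
\delta=10^{-8},\qquad \kappa=32/\delta^2,\qquad \lambda=1/(16\kappa).
$$

Choose $\ell\ge2$ with $(\sqrt3/2)^\ell\le\lambda$, and put $\Delta=4^\ell$. Write $\|e\|_0$ for the number of nonzero entries of a finite vector.

**Lemma 1.** *There is an integer $(\Delta/16)\times\Delta$ matrix $H$ such that, for every real vector space $E$ and every $e\in E^\Delta$,*

$$
\|He\|_0\le8\|e\|_0,\qquad\text{and}\qquad
\|e\|_0\le\delta\Delta\ \Longrightarrow\ \|e\|_0\le\|He\|_0.\tag{2}
$$

In particular, nonzero vectors of $C_0(E):=\{e\in E^\Delta:He=0\}$ have more than $\delta\Delta$ nonzero entries. Let $T(E)$ be the space of $\Delta\times\Delta$ matrices whose rows and columns all lie in $C_0(E)$.

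*The Global Code.* The matrices $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a subgroup $\Gamma\le SL_2(\mathbb Z)$. List all products of $\ell$ generators or inverse generators, with multiplicity, as $g_1,\dots,g_\Delta$.

Let $X=M_2(\mathbb T)^2\cong\mathbb T^8$. The group $\Gamma$ acts on $X$ by left and by right multiplication of both matrices. These actions commute and preserve measure.

Put $Q=X\times[\Delta]^2$. A function $F:Q\to E$ has four *local views* at $t\in X$, namely the matrices

$$
F^{ij}(t)_{ab}:=F(g_a^{-i}\,t\,g_b^{-j},a,b),\qquad i,j\in\{0,1\}.
$$

Its *syndrome* $\partial F(t)$ lists the entries of $HF^{ij}(t)$ and $F^{ij}(t)H^{\mathsf T}$ for all $i,j$. There are $\Delta^2/2$ entries. We call $F$ a *codeword* if $\partial F=0$ almost everywhere.

We need two further operators:

$$
(SF)(t,a,b):=F(2t,a,b),\qquad
(\Pi F)(t,a,b):=2^{-8}\sum_{2\tau=0}F(t+\tau,a,b).
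$$

Both commute with the two actions of $\Gamma$, so both preserve codewords.

**Theorem 2 (Measurable Locally Testable Code).** *There are $\theta,\Lambda>0$ such that the following hold for every Polish real vector space $E$.*

1. *Every nonzero $E$-valued codeword has weight at least $\theta$.*
2. *Every measurable $F:Q\to E$ admits a codeword $F'$ with $\operatorname{wt}(F-F')\le\Lambda\operatorname{wt}(\partial F)$.*

*Moreover, there is a real codeword $\omega\in L^2(Q)$ such that $\Pi\omega=0$ and the matrix $\omega(t,\cdot,\cdot)$ is nonzero for almost every $t$.*

For $F:Q^k\to\mathbb R$, let $\partial_iF$ be the syndrome in the $i$th argument. Let $\mathcal C_k$ consist of the measurable $F$ with $\partial_iF=0$ almost everywhere for all $i$.

**Corollary 1.** *Nonzero elements of $\mathcal C_k$ have weight at least $\theta^k$. There is a constant $\Lambda_k$ such that every measurable $F:Q^k\to\mathbb R$ admits $F'\in\mathcal C_k$ with*

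$$
\operatorname{wt}(F-F')\le\Lambda_k\sum_i\operatorname{wt}(\partial_iF).
$$

The proofs are in Appendix A. The correction step requires no integrability, so it applies to every interpretation of the function symbol.

## 4 Verifying Closed Sets by Power Series

Our next task is to verify that a real vector belongs to an effectively closed set. We express membership by power series equations and then translate those equations into identities between codewords.

### 4.1 Separated Systems

A *separated system* has parameters $\boldsymbol x$, formal variables $\boldsymbol z=(z_1,\dots,z_k)$, and finitely many unknowns

$$
P_j\in\mathbb R[[z_i:i\in I_j]],\qquad \emptyset\ne I_j\subseteq[k],\quad j\ge1.
$$

It consists of finitely many equations

$$
\sum_Jp_J(\boldsymbol x,\boldsymbol z)\prod_{j\in J}P_j=0.\tag{3}
$$

The $p_J$ are rational polynomials. Within each product, the sets $I_j$ must be pairwise disjoint, and the empty product is allowed. A series is *tempered* if its coefficients are bounded by a polynomial in their total degree.

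**Lemma 2.** *For every effectively closed $K\subseteq[0,1]^n$ there is a separated system with the following properties. If it has a formal solution at $\boldsymbol x\in\mathbb R^n$, then $\boldsymbol x\in K$. For $\boldsymbol x\in K$ it has a tempered solution whose coefficients are Borel functions of $\boldsymbol x$.*

The proof, in Appendix B, expresses coefficientwise multiplication by separated equations and uses it to describe an infinite computation.

### 4.2 From Series to Stochastic Constraints

**Theorem 3 (Closed Sets).** *Every effectively closed $K\subseteq[0,1]^n$ is verified by a constraint with some error $1-\gamma<1$. For $\boldsymbol x\in K$, the functions attaining probability $1$ can be chosen jointly Borel in $\boldsymbol x$ and their arguments.*

*Proof.* Take the system of Lemma 2. Put $Z=S/2$, and let $Z_i$ denote $Z$ acting in the $i$th argument. Introduce unknown functions $F_0:Q\to\mathbb R$ and $F_j:Q^{I_j}\to\mathbb R$. With $I_J=\bigcup_{j\in J}I_j$, translate (3) into

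$$
\sum_Jp_J(\boldsymbol x,Z_1,\dots,Z_k)
\Bigl[\prod_{j\in J}F_j(q_{I_j})\prod_{i\notin I_J}F_0(q_i)\Bigr]=0.\tag{4}
$$

The test checks each of the following at a uniformly random point:

- all syndromes of $F_0$ and of the $F_j$ vanish;
- $\Pi F_0=0$;
- the matrix $F_0(t,\cdot,\cdot)$ is nonzero;
- all equations (4) hold.

By Remark 1, this is a constraint.

**Step 1: Completeness.** Let $P_j=\sum_\alpha c_{j,\alpha}\boldsymbol z^\alpha$ be the tempered solution. Set $F_0=\omega$ and

$$
F_j(q_{I_j})=\sum_\alpha c_{j,\alpha}\prod_{i\in I_j}(Z^{\alpha_i}\omega)(q_i).
$$

Since $\|Z^a\omega\|_2=2^{-a}\|\omega\|_2$, this series converges absolutely in $L^2$ and almost everywhere. Define $F_j$ to be zero where absolute convergence fails. It is jointly Borel in $\boldsymbol x$ and $q$, and it is a codeword in each argument.

The linear map $\boldsymbol z^\alpha\mapsto\prod_{i\le k}(Z^{\alpha_i}\omega)(q_i)$ extends to tempered series and sends the left side of (3) to that of (4). Hence the test accepts almost surely.

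**Step 2: Exact identities.** Suppose some functions are rejected with probability at most $\gamma$. By Corollary 1, they can be changed into codewords on sets of measure $O(\gamma)$. There are finitely many queries, each with a distribution of bounded density on the domain of the queried function. Thus the corrected functions are rejected with probability $O(\gamma)$. The implied constants do not depend on $\boldsymbol x$.

After correction, $\Pi F_0\in\mathcal C_1$, and the left side of (4) belongs to $\mathcal C_k$. For a sufficiently small constant $\gamma$, their weights are below $\theta^k$, so they vanish almost everywhere. The third check ensures that $F_0$ is nonzero on a set of positive measure.

**Step 3: Recovering coefficients.** Define

$$
(S^*F)(t,a,b):=2^{-8}\sum_{2t'=t}F(t',a,b),\qquad R_s:=2^s(1-\Pi)(S^*)^s.
$$

These are finite sums. They are defined on all measurable functions and respect equality almost everywhere. From $S^*S=1$ and $SS^*=\Pi$ we get

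$$
R_0Z=0,\qquad R_sZ=R_{s-1}\quad(s\ge1).
$$

Also $S^*F_0=S^*\Pi F_0=0$. Hence $R_0F_0=F_0$ and $R_sF_0=0$ for $s\ge1$.

For a function $G$ on $Q^I$, put

$$
\widehat G_q(\boldsymbol z):=\sum_{\alpha\in\mathbb N^I}(R_\alpha G)(q_I)\,\boldsymbol z^\alpha,
$$

where $R_\alpha$ applies $R_{\alpha_i}$ in argument $i$. This transformation is linear and turns $Z_i$ into multiplication by $z_i$. It turns products of functions of disjoint arguments into products of series. For almost every $q$, it sends the factor $F_0(q_i)$ to the constant series $F_0(q_i)$.

Choose $q\in Q^k$ outside the countably many exceptional null sets, with every $F_0(q_i)\ne0$. Transform (4) and divide by $\prod_{i\le k}F_0(q_i)$. This shows that

$$
P_j:=\widehat{(F_j)}_q\Big/\prod_{i\in I_j}F_0(q_i)
$$

is a formal solution of (3). Lemma 2 gives $\boldsymbol x\in K$. ∎

## 5 Verifying Analytic Sets by Linearity Testing

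Projections of compact sets are compact, so Theorem 3 does not directly reach analytic sets. We compactify the witness space by allowing the value $\infty$. The remaining task is to verify that every entry of the witness is finite.

*A Closed Predicate.* Let $A$ be the projection of an effectively closed set $G\subseteq[0,1]^n\times\mathbb N^{\mathbb N}$. Its complement is given by an enumerable list of pairs, each consisting of an open rational box and a finite prefix. Let $\overline G\subseteq[0,1]^n\times(\mathbb N\cup\{\infty\})^{\mathbb N}$ be the set avoiding the same list. The points of $\overline G$ with all entries finite are exactly the points of $G$.

Identify the middle-third Cantor set $\mathsf C$ with the space of infinite bit strings. By computably rearranging the bits, we read its points in two ways:

- A point $\beta$ gives a bit array $(\beta_{ij})$, and hence a sequence $\alpha_\beta(i)=\min\{j:\beta_{ij}=1\}\in\mathbb N\cup\{\infty\}$.
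- A point $a$ gives an array of binary expansions, and hence an array $(a_{ij})\in\mathbb T^{\mathbb N\times\mathbb N}$.

Both maps are onto, and the second has a Borel right inverse.

Let $K$ consist of the tuples $(\boldsymbol x,\beta,s,a,a',a'')\in[0,1]^{n+5}$ such that $\beta,a,a',a''\in\mathsf C$, $(\boldsymbol x,\alpha_\beta)\in\overline G$, and the following hold in $\mathbb T$:

$$
\begin{aligned}
a_{ij}+a'_{ij}-a''_{ij}&=0&&\text{for all }i,j,\\
a_{i1}-3a_{i0}-s&=0&&\text{for all }i,\\
a_{ij}-2a_{i,j+1}&=0&&\text{whenever }1\le j\le\alpha_\beta(i).
\end{aligned}\tag{5}
$$

Every violation of these conditions can be recognized from a finite approximation of the tuple. Thus $K$ is effectively closed.

For $\beta\in\mathbb R$ and a Borel function $g:\mathbb T\to\mathbb R$, define

$$
\tau(s,s'):=\bigl(\boldsymbol x,\beta,s,g(s),g(s'),g(s+s')\bigr).
$$

**Lemma 3.** *If $\boldsymbol x\in A$, there are $\beta,g$ such that $\tau(s,s')\in K$ for all $s,s'$. If $\boldsymbol x\notin A$, then $\mathbb P_{s,s'}(\tau(s,s')\in K)\le0.99$ for all $\beta,g$.*

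*Proof.* Suppose $(\boldsymbol x,\alpha)\in G$, and choose $\beta$ with $\alpha_\beta=\alpha$. Put

$$
k_{i0}=(4^{\alpha(i)}-1)/3,\qquad k_{i,j+1}=4^{\alpha(i)}/2^j\quad(0\le j\le\alpha(i)),
$$

and let all other $k_{ij}$ be zero. These are integers. Let $g(s)$ encode the array $(k_{ij}s)$. Then (5) holds.

Conversely, suppose the probability exceeds $0.99$. Then $\beta\in\mathsf C$ and $(\boldsymbol x,\alpha_\beta)\in\overline G$. Let $g_{ij}(s)\in\mathbb T$ be the entries encoded by $g(s)$, taken to be zero if $g(s)\notin\mathsf C$.

For a $\mathbb T$-valued random variable $U$, put $\|U\|_*=\|\exp(2\pi\mathrm iU)-1\|_2$. This quantity is symmetric and satisfies the triangle inequality. For a nonzero integer $k$, we have $\|ks\|_*=\sqrt2$. Each expression in (5) vanishes with probability above $0.99$, so its $\|\cdot\|_*$ is at most $1/5$.

Fix $i,j$, and let $c_k$ be the Fourier coefficients of $\exp(2\pi\mathrm i\,g_{ij})$. Then $\sum_k|c_k|^2=1$, and Parseval's identity gives

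$$
\|g_{ij}(s)+g_{ij}(s')-g_{ij}(s+s')\|_*^2
=2-2\operatorname{Re}\sum_k|c_k|^2c_k
=\sum_k|c_k|^2\,\|g_{ij}(s)-ks\|_*^2.
$$

Hence some integer $k_{ij}$ satisfies $\|g_{ij}(s)-k_{ij}s\|_*\le1/5$. The other two lines of (5) now give

$$
\|(k_{i1}-3k_{i0}-1)s\|_*\le1,\qquad
\|(k_{ij}-2k_{i,j+1})s\|_*\le4/5\quad(1\le j\le\alpha_\beta(i)).
$$

Both integer coefficients must therefore vanish. If $\alpha_\beta(i)=\infty$, then $k_{i1}$ is divisible by every power of $2$ and is congruent to $1$ modulo $3$. This is impossible. So all entries of $\alpha_\beta$ are finite, and $\boldsymbol x\in A$. ∎

The matching upper bound is proved in Appendix C.

**Lemma 4.** *The relation $V_\varphi(\boldsymbol x)>c$ is $\Sigma^1_1$, uniformly in $\varphi$ and the rational number $c$. If $\psi$ has real coefficients, the relation is analytic in $\boldsymbol x$.*

*Proof of Theorem 1.* Let $A$ be $\Sigma^1_1$, and apply Theorem 3 to the set $K$ above. The new test draws $s,s'$, reads $\beta$ from a fixed position of the unknown function, and reads $g(s),g(s'),g(s+s')$. It then runs the test for $K$ with parameter $\tau(s,s')$, giving every function in that test the additional arguments $s,s'$.

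The values that were read enter only the polynomial formula, and never the query positions. Hence the new test has the form (1).

If $\boldsymbol x\in A$, Lemma 3 and the joint measurability in Theorem 3 give acceptance with probability $1$. If $\boldsymbol x\notin A$, every interpretation is rejected with probability at least $\gamma/100$. Repetition reduces the error to $\epsilon$.

An analytic set is a section of a $\Sigma^1_1$ set, so fixing one parameter at a real value verifies it. For the converse statements, choose a rational $c\in(\epsilon,1)$. Then $A=\{\boldsymbol x:V_\varphi(\boldsymbol x)>c\}$, and Lemma 4 applies. ∎

## 6 Convergence and Complexity Analysis

We now return to the guarantees sought in stochastic constraint solving. Fix a $\Sigma^1_1$-complete set $P\subseteq\mathbb N$.

**Theorem 4 (Complexity of Approximation).** *Let $0<\epsilon<1/2$ be rational. Under Assumptions 1 and 2, the following hold for parameter-free constraints of the form (1).*

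1. *Distinguishing $V_\varphi=1$ from $V_\varphi\le\epsilon$ is $\Sigma^1_1$-complete.*
2. *No randomized algorithm produces, for every $\varphi$, a sequence of rationals converging in probability to $V_\varphi$.*
3. *Some constraint is satisfied almost surely by a Borel function, but with probability at most $\epsilon$ by every semialgebraic function, even one with real coefficients.*
4. *For some single constraint, the real number $V_\varphi$ is not hyperarithmetical.*

*Proof.* Apply Theorem 1 to $\{2^{-j}:j\in P\}$ and substitute $x=2^{-j}$. This gives a computable sequence of constraints $\varphi_j$, with value $1$ for $j\in P$ and at most $\epsilon$ otherwise. Together with Lemma 4, this proves (1).

For (2), let $l_1,l_2,\dots$ be the outputs on $\varphi_j$. Convergence would imply

$$
j\in P\iff\exists N\ \forall k\ge N:\ \mathbb P(l_k>1/2)>1/2.
$$

The innermost condition is recursively enumerable, by enumerating finite sequences of coin tosses. Thus $P$ would be arithmetical.

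For (3), let $P'$ be the set of $j$ for which some semialgebraic function achieves probability above $\epsilon$. The satisfaction set of such a function is semialgebraic, so its boundary is null. It therefore contains finitely many disjoint rational boxes of total volume above $\epsilon$. These are the inner-box certificates of [23]. Enumerate all such families of boxes and all semialgebraic templates with real parameters. Real quantifier elimination decides whether some parameter value defines a function satisfying $\varphi_j$ throughout the boxes. Hence $P'$ is recursively enumerable. Since $P'\subseteq P$, there is some $j\in P\setminus P'$.

For (4), let $J_j=(2^{-j-1},2^{-j}]$, and verify $\bigcup_{j\in P}J_j$ with error $1/2$. Replace the parameter by a new uniform variable $y_0$, and add $y_0$ as an argument to every occurrence of $f$. Call the result $\varphi$, and let $v(J)$ be the value of $\varphi\wedge(y_0\in J)$. Interpretations can be chosen separately over disjoint ranges of $y_0$, so

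$$
V_\varphi=v(J_j)+v([0,1]\setminus J_j).
$$

If $j\notin P$, then $v(J_j)\le|J_j|/2$. If $j\in P$, then $v(J_j)=|J_j|$: use the Jankov–von Neumann theorem to select, measurably in $y_0$, a code for a perfect interpretation in the coding of Appendix C. Consequently,

$$
j\notin P\iff v([0,1]\setminus J_j)>V_\varphi-\tfrac34|J_j|.
$$

If $V_\varphi$ were hyperarithmetical, Lemma 4 would make the right side $\Sigma^1_1$. Then $P$ would be hyperarithmetical. ∎

*Two Agents.* Repeated occurrences of one symbol can be replaced by two separate decision rules, each used once.

**Corollary 2.** *For every $\Sigma^1_1$ set $A\subseteq[0,1]^n$ there are $\eta>0$ and a one-round problem for two noncommunicating agents with the following properties. It has uniform noise, rational piecewise affine sensors, real vector actions, and a polynomial winning condition with parameter $\boldsymbol x$. Its optimal winning probability over Borel policies is $1$ on $A$ and at most $1-\eta$ off $A$.*

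*Proof.* Take a constraint (1) verifying $A$ with error $1/2$. Draw $\boldsymbol y$ and an independent uniform $i\in[r]$. The first agent sees $\boldsymbol y$ and returns $\boldsymbol a\in\mathbb R^r$. The second sees $h_i(\boldsymbol y)$ and returns $b\in\mathbb R$. They win if $\psi(\boldsymbol x,\boldsymbol y,\boldsymbol a)$ holds and $a_i=b$.

For $\boldsymbol x\in A$, both follow a perfect interpretation. Otherwise, regard the second agent's policy as $f$. With probability at least $1/2$, its $r$ values violate $\psi$. On that event, the first agent either violates $\psi$ or disagrees with one of those values. Thus $\eta=1/(2r)$ works. ∎

*Regularity.* A function is *upper semianalytic* if all its strict superlevel sets are analytic. Up to uniform approximation, this is the only regularity that the optimum has.

**Corollary 3.** *Allow real coefficients in $\psi$. The uniform closure of the functions $V_\varphi$ on $[0,1]^n$ is exactly the set of upper semianalytic functions $[0,1]^n\to[0,1]$. Even with rational coefficients, $V_\varphi$ need not be Borel.*

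*Proof.* Each $V_\varphi$ is upper semianalytic by Lemma 4, and uniform limits preserve this property. Conversely, given such a function $u$, verify each set $\{u>j/N\}$, $j\in[N]$, with error $1/N$ and its own function symbol. Run one of these tests uniformly at random. The resulting optimum is within $2/N$ of $u$. For the last assertion, verify a non-Borel $\Sigma^1_1$ set. ∎

## 7 Conclusion

With one unknown Borel function and exact polynomial arithmetic, stochastic constraints verify precisely the $\Sigma^1_1$ sets with a constant gap. A solver for this class may be sound, but it cannot converge on all instances. Convergence therefore requires restrictions on the functions or on the constraints.

Our construction has very large constants and relies on exact equalities. We leave open the complexity for continuous interpretations, the case where $\psi$ is linear, and whether two agents suffice for arbitrarily small error.

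## A Proofs in Section 3

### A.1 Proof of Lemma 1

For each column, throw eight balls independently and uniformly into the $\Delta/16$ rows. Let $H$ record the counts. The first inequality in (2) is immediate.

Fix $s$ columns and expose their $8s$ balls in order. Each ball lands in a previously used row with conditional probability at most $128s/\Delta$. The probability that some set of $s\le\delta\Delta$ columns has at least $2s$ such repetitions is at most

$$
\sum_{1\le s\le\delta\Delta}\Bigl(\frac{\mathrm e\Delta}{s}\Bigr)^s2^{8s}\Bigl(\frac{128s}{\Delta}\Bigr)^{2s}
\le\sum_{s\ge1}(\mathrm e\,2^{22}\delta)^s<1.
$$

Choose $H$ outside this event. For any $s\le\delta\Delta$ columns, at least $4s$ rows contain exactly one of their balls. If those columns form the support of $e$, each such row gives a nonzero entry of $He$. ∎

### A.2 Local Agreement

The next lemma is a vector-valued form of the argument in [13].

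**Lemma 5.** *Suppose the rows of $M$ and the columns of $M'$ belong to $C_0(E)$, and the two matrices differ in a fraction $\eta$ of their entries. There is $W\in T(E)$ such that the number of rows where $W\ne M$, plus the number of columns where $W\ne M'$, is at most $\kappa\eta\Delta$. It is obtained from $M$ by a linear map depending only on the zero pattern of $M-M'$.*

*Proof.* If $\eta>\delta^2/16$, take $W=0$. Otherwise put $N=M-M'$.

The matrix $HN=HM$ has its rows in $C_0(E)$ and at most $8\eta\Delta^2$ nonzero entries. Its set $D$ of nonzero rows therefore satisfies

$$
|D|\le8\eta\Delta/\delta\le\delta\Delta/2.
$$

Call a column of $N$ *light* if it has at most $\delta\Delta$ nonzero entries. The set $B'$ of other columns has size at most $\eta\Delta/\delta$. By (2), each light column has at most $|D|$ nonzero entries.

The union $B$ of the supports of the light columns also has size at most $|D|$. To see this, add those columns one at a time, with nonzero real coefficients chosen to avoid cancellation. Inductively, each new sum has at most $2|D|\le\delta\Delta$ nonzero entries. Its image under $H$ is supported in $D$, so (2) lowers the bound to $|D|$.

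Thus $N$ vanishes on $B^c\times(B')^c$, and $|B|,|B'|\le\delta\Delta$. Restriction to $B^c$ is injective on $C_0(\mathbb R)$. Hence there is a projection $P_B$ onto $C_0(\mathbb R)$ that ignores the coordinates in $B$. Choose $P_{B'}$ likewise, and put

$$
W=P_BMP_{B'}^{\mathsf T}=P_BM'P_{B'}^{\mathsf T}\in T(E).
$$

We have $W=M'P_{B'}^{\mathsf T}$, which agrees with $M$ on rows outside $B$. We also have $W=P_BM$, which agrees with $M'$ on columns outside $B'$. Finally, $|B|+|B'|\le9\eta\Delta/\delta\le\kappa\eta\Delta$. ∎

### A.3 Proof of Theorem 2

**Step 1: Expansion.** The characters of $X$ are

$$
\chi_\xi(t)=\exp\bigl(2\pi\mathrm i\operatorname{tr}(\xi_1t_1+\xi_2t_2)\bigr),\qquad\xi\in M_2(\mathbb Z)^2,
$$

and $\chi_\xi(gth)=\chi_{h\xi g}(t)$. Under either one-sided action, the stabilizer of a nonzero $\xi$ fixes a nonzero row or column vector. It is therefore abelian.

We use two classical facts. On the regular representation of the free group of rank two, averaging over the generators and their inverses has norm $\sqrt3/2$ [20]. A permutation representation with amenable stabilizers is weakly contained in the regular representation, and so obeys the same bound [6, Appendices F and G]. It follows that the self-adjoint operators

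$$
Lu(t)=\mathbb E_a\,u(g_at),\qquad L'u(t)=\mathbb E_b\,u(tg_b)
$$

have norm at most $\lambda$ on functions of mean zero.

**Step 2: Distance.** Let $F$ be a codeword, and let $A_i=\{t:F^{i0}(t)\ne0\}$. A nonzero matrix in $T(E)$ has more than $\delta\Delta$ nonzero rows. Row $a$ of $F^{00}(t)$ is row $a$ of $F^{10}(g_at)$. Hence, almost everywhere,

$$
\delta\mathbf 1_{A_0}\le L\mathbf 1_{A_1},\qquad\delta\mathbf 1_{A_1}\le L\mathbf 1_{A_0}.
$$

If $p$ is the measure of $A_0$, then $\delta^2p\le\|L\mathbf 1_{A_0}\|_2^2\le p^2+\lambda^2p$. Thus $p=0$ or $p\ge\delta^2/2$. This proves part 1 with $\theta=\delta^2/(2\Delta^2)$.

**Step 3: One round of correction.** Let $Y=X\times\{0,1\}^2$, divided into four classes by its last two coordinates. For $v=(t,i,j)$ define

$$
v_a=(g_a^{1-2i}t,\,1-i,\,j),\qquad v^b=(tg_b^{1-2j},\,i,\,1-j).
$$

These maps are measure-preserving involutions, and $(v_a)^b=(v^b)_a$.

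Consider a measurable assignment $W:Y\to T(E)$. The edge labelled $a$ between $v$ and $v_a$ is *bad* if the two matrices differ in row $a$. The edge labelled $b$ between $v$ and $v^b$ is *bad* if they differ in column $b$. Let $u(v)\in[0,2]$ be the number of bad edges at $v$, divided by $\Delta$. Put

$$
c=\int_Yu,\qquad(\mathcal Mu)(v)=\mathbb E_a\,u(v_a)+\mathbb E_b\,u(v^b).
$$

At $v$, form $M$ by taking row $a$ from $W(v_a)$, and form $M'$ by taking column $b$ from $W(v^b)$. If $M_{ab}\ne M'_{ab}$, one of the two edges joining $v_a$ and $v^b$ to $(v_a)^b$ is bad. So $M$ and $M'$ differ in a fraction at most $(\mathcal Mu)(v)$ of their entries. Lemma 5 measurably supplies a replacement for $W(v)$ after which the value of $u(v)$ is at most $\kappa(\mathcal Mu)(v)$.

Suppose $0<c\le c_0:=\lambda^2/(4\Delta)$. Nonzero values of $u$ are at least $1/\Delta$, so $c\le\Delta\|u\|_2^2$. The function obtained by averaging $u$ over each class has $L^2$ norm at most $2c$. Step 1 gives

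$$
\|\mathcal Mu\|_2\le2\lambda\|u\|_2+4c
\le\bigl(2\lambda+4\sqrt{c\Delta}\bigr)\|u\|_2\le4\lambda\|u\|_2.
$$

Let $B=\{u>2\kappa\mathcal Mu\}$. Since $8\kappa\lambda=1/2$, the integral of $u^2$ outside $B$ is at most $\|u\|_2^2/4$. Therefore

$$
\int_Bu\ge\tfrac12\int_Bu^2\ge\tfrac38\|u\|_2^2\ge\frac{3c}{8\Delta}.
$$

The intersection $B_0$ of $B$ with one of the classes satisfies $\int_{B_0}u\ge c/(11\Delta)$.

Make all the replacements on $B_0$ simultaneously. No two of its vertices are adjacent, and $u$ falls by at least half at each of them. Each edge is counted at both ends, so $c$ falls by at least $\int_{B_0}u$. We have thus multiplied $c$ by at most $1-1/(11\Delta)$, while changing $W$ on a set of measure at most $\Delta c$.

**Step 4: Iteration.** Given $F$, put $W(t,i,j)=F^{ij}(t)$ when that matrix belongs to $T(E)$, and put $W(t,i,j)=0$ otherwise. Every bad edge has an endpoint of the second kind. Hence the initial cost satisfies $c\le4\operatorname{wt}(\partial F)$.

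If $4\operatorname{wt}(\partial F)\le c_0$, iterate Step 3. The measures of the changed sets sum to at most $11\Delta^2c$. By the Borel–Cantelli lemma, the assignments stabilize almost everywhere. Their limit $W_\infty$ has cost zero by bounded convergence.

Define $F'(t,a,b)=W_\infty(t,0,0)_{ab}$. Almost no edge is bad, so the four local views of $F'$ are the corresponding values of $W_\infty$ almost everywhere. Thus $F'$ is a codeword, and

$$
\operatorname{wt}(F-F')\le4(1+44\Delta^2)\operatorname{wt}(\partial F).
$$

If $4\operatorname{wt}(\partial F)>c_0$, take $F'=0$. Part 2 follows with $\Lambda=\max\{4(1+44\Delta^2),\,4/c_0\}$.

**Step 5: A nonzero codeword.** Let $\xi=(I,\operatorname{diag}(1,0))$. If $g,h\in\Gamma$ and $h\xi g=\xi$, then $h=g^{-1}$ and $g$ is diagonal. Since $\Gamma$ is torsion-free, $g=h=I$. The characters in this two-sided orbit therefore span a copy $\mathcal H$ of the regular representation of $\Gamma\times\Gamma$.

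The syndrome restricts to an operator

$$
\partial:\mathcal H^{\Delta^2}\longrightarrow\mathcal H^{\Delta^2/2}
$$

whose entries lie in the group algebra. It has a nonzero kernel, by the usual von Neumann dimension argument. Indeed, if it were injective, its polar decomposition would give an isometry $U$ with entries in the group von Neumann algebra. The canonical trace, summed over diagonal entries, would then give

$$
\Delta^2=\operatorname{Tr}(U^*U)=\operatorname{Tr}(UU^*)\le\Delta^2/2.
$$

Taking a real or imaginary part of a kernel element gives a nonzero real codeword $\omega_0\in L^2(Q)$. All its Fourier frequencies are nonzero modulo $2$, so $\Pi\omega_0=0$.

For every $s\ge0$, the function $\omega_0(3^st,a,b)$ is also a codeword annihilated by $\Pi$. Multiplication by $3$ is ergodic on $X$, so for almost every $t$ one of the matrices $\omega_0(3^st,\cdot,\cdot)$ is nonzero. Choose independent $c_s$ uniformly from $[0,2^{-s}]$, and put

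$$
\omega(t,a,b)=\sum_{s\ge0}c_s\,\omega_0(3^st,a,b).
$$

This converges absolutely in $L^2$ and almost everywhere. For almost every fixed $t$, conditioning on all but one suitable $c_s$ shows that $\omega(t,\cdot,\cdot)\ne0$ almost surely. Fubini's theorem supplies the required $\omega$. ∎

### A.4 Proof of Corollary 1

The distance bound follows by applying Theorem 2 and Fubini's theorem in each argument. We prove the second assertion by induction on $k$. The case $k=1$ is Theorem 2.

The space $E=\mathcal C_{k-1}$ is closed under convergence in measure, so it is a Polish vector space. Weight is lower semicontinuous in this topology, and hence Borel. We identify measurable functions on $Q^k$ with measurable maps $Q\to L^0(Q^{k-1})$.

Put $\eta=\sum_i\operatorname{wt}(\partial_iF)$. By induction and the Jankov–von Neumann theorem, there is a measurable $G:Q\to E$ with

$$
\operatorname{wt}\bigl(F(q,\cdot)-G(q)\bigr)\le\Lambda_{k-1}\sum_{i\ge2}\operatorname{wt}\bigl(\partial_iF(q,\cdot)\bigr)
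$$

for almost every $q$. Regarded as a function on $Q^k$, it satisfies

$$
\operatorname{wt}(F-G)\le\Lambda_{k-1}\eta,\qquad
\operatorname{wt}(\partial_1G)\le(1+4\Delta^2\Lambda_{k-1})\eta.
$$

Each entry of the $E$-valued syndrome $\partial G(t)$ is either zero or has weight at least $\theta^{k-1}$. The set of $t$ with $\partial G(t)\ne0$ therefore has measure at most $\theta^{1-k}\operatorname{wt}(\partial_1G)$. Theorem 2 corrects $G$, on a set of measure $O_k(\eta)$, to an $E$-valued codeword. Such a codeword is an element of $\mathcal C_k$. ∎

## B Proof of Lemma 2

We use six formal variables. An *array* $(U_{ij})_{i,j\ge0}$ is identified with the series $\sum U_{ij}z_1^iz_2^j$. Series in $z_1$ alone are also arrays.

**Step 1: Substitution.** Let $\mu$ be a nonconstant monomial not involving $z_i$. Writing $G=\sum_sG_sz_i^s$, we have

$$
G-G|_{z_i=\mu}=(z_i-\mu)\sum_{s,s'\ge0}G_{s+s'+1}z_i^s\mu^{s'}.
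$$

A coefficient of total degree $N$ in the substituted series or the quotient is a sum of at most $N+1$ coefficients of $G$, each of degree at most $N+1$. Both operations therefore preserve temperedness.

The notation $G\in(p,p')$ will abbreviate the equation $G=pR+p'R'$, with fresh unknowns $R,R'$ in all six variables. For the ideals below, it says exactly that $G$ vanishes after the two corresponding substitutions. If $G$ is tempered, the witnesses can be chosen tempered.

**Step 2: Coefficientwise products.** We express $W=U\odot V$, meaning $W_{ij}=U_{ij}V_{ij}$ for all $i,j$. Introduce series $V',J'$ in $z_3,z_4$, and require

$$
V-V'\in(z_3-z_1,\ z_4-z_2),\qquad(1-z_3)(1-z_4)J'=1.
$$

Thus $V'$ is a copy of $V$, and all coefficients of $J'$ are $1$. With four more unknowns, require

$$
\begin{aligned}
UV'-WJ'&-z_1A_1(z_1,z_5,z_2,z_4)-z_3A_2(z_3,z_5,z_2,z_4)\\
&-z_2A_3(z_2,z_6,z_1,z_3)-z_4A_4(z_4,z_6,z_1,z_3)\\
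&\in(z_5-z_1z_3,\ z_6-z_2z_4).
\end{aligned}
$$

All these equations are separated. After substitution, the four terms containing the $A_i$ range over all series in $z_1,\dots,z_4$ supported on exponents with, respectively,

$$
\alpha_1>\alpha_3,\qquad\alpha_1<\alpha_3,\qquad\alpha_2>\alpha_4,\qquad\alpha_2<\alpha_4.
$$

So the equations are solvable exactly when the coefficient of $z_1^iz_2^jz_3^iz_4^j$ in $UV'-WJ'$ vanishes for all $i,j$. That coefficient is $U_{ij}V_{ij}-W_{ij}$.

If $U,V$ are tempered, assigning each remaining monomial to the first applicable term gives tempered witnesses. Their coefficients are polynomials in finitely many coefficients of $U,V$. The all-ones array is defined by $(1-z_1)(1-z_2)J=1$. Hence we can apply any rational polynomial entrywise to arrays.

**Step 3: Reading the parameters.** For each coordinate $x_l$, introduce series $B_l,C_l,D_l$ in $z_1$, with

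$$
C_l=x_l+z_1(2C_l-B_l),\qquad B_l\odot B_l=B_l,\qquad C_l-C_l\odot C_l=D_l\odot D_l.
$$

Their coefficients satisfy $c_0=x_l$, $c_{i+1}=2c_i-b_i$, $b_i\in\{0,1\}$ and $c_i\in[0,1]$. It follows that $x_l=\sum_ib_i2^{-i-1}$. Conversely, every $x_l\in[0,1]$ admits such bounded coefficients, chosen as Borel functions of $x_l$.

**Step 4: Simulating a computation.** There is a deterministic machine with a one-way infinite tape which, given binary expansions of $x_1,\dots,x_n$ on parallel tracks, halts exactly when $\boldsymbol x\notin K$. It enumerates the open boxes removed from $[0,1]^n$. It halts when a closed dyadic box determined by an input prefix lies inside one of them.

Number the possible cell contents, including the head state, by positive integers. Reserve $0$ for the left boundary. We can choose the numbering so that the initial tape is

$$
A=2^n+J_1+\sum_{l=1}^n2^{l-1}B_l,\qquad(1-z_1)J_1=1.
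$$

The constant term $2^n$ marks the initial head position.

The next content of a cell is a function of that cell and its two neighbors. Interpolate this finite function by a rational polynomial $\rho$. Let $\sigma$ be a rational polynomial whose roots are exactly the numbers of the nonhalting cell contents. Introduce arrays $U,U^-,U^+$ and a series $U_0$ in $z_2$, and require

$$
U^-=z_1U,\qquad U=U_0+z_1U^+,\qquad
U=A+z_2\,\rho(U^-,U,U^+),\qquad\sigma(U)=0.
$$

Here $\rho$ and $\sigma$ act entrywise, as in Step 2.

By induction on time, the first three equations force $U_{ij}$ to be the content of cell $i$ at time $j$. The last equation says that the machine never halts. Thus a formal solution implies $\boldsymbol x\in K$.

For $\boldsymbol x\in K$, the computation gives bounded arrays with entries Borel in $\boldsymbol x$. Steps 1 and 2 supply tempered auxiliary series with Borel coefficients. ∎

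## C Proof of Lemma 4

Let $\mu$ be the average of the distributions of the $h_i(\boldsymbol y)$. The value $V_\varphi(\boldsymbol x,f)$ depends only on the $\mu$-equivalence class of $f$. Since $\mu$ has compact support, every Borel $f$ is the $\mu$-almost-everywhere limit of a sequence of rational polynomials.

Code such sequences by $w\in\mathbb N^{\mathbb N}$. Let $f_w$ be the pointwise limit where a finite limit exists, and zero elsewhere. Then

$$
V_\varphi(\boldsymbol x)>c\iff\exists w:\ \mathbb P_{\boldsymbol y}\bigl(\varphi(\boldsymbol x,\boldsymbol y;f_w)\bigr)>c.
$$

The function $(w,u)\mapsto f_w(u)$ is Borel. Convergence of a sequence, and the sign of a rational polynomial at finitely many limits, can be expressed using only integer quantifiers. Hence the relation $\varphi(\boldsymbol x,\boldsymbol y;f_w)$ is arithmetical in $(\varphi,\boldsymbol x,\boldsymbol y,w)$.

We use the following theorem of Sacks and Tanaka (see [18]): if $R(p,\boldsymbol y)$ is $\Sigma^1_1$, then the assertion that $\{\boldsymbol y:R(p,\boldsymbol y)\}$ has Lebesgue measure greater than a rational $c$ is $\Sigma^1_1$ in $(p,c)$. Existential quantification over $w$ preserves $\Sigma^1_1$, which proves the first assertion. Real coefficients can be treated as additional parameters and then fixed, giving an analytic section. ∎
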